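# Temporal-Difference Predictions Are Unbiased and Optimal After Any Number of Sequences

Claude

*Autonomous unpublished manuscript*

**Keywords:** Temporal-difference learning, prediction, absorbing Markov chains, unbiased estimation, finite samples

**Abstract.** Sutton (1988) proved that, on an absorbing Markov chain with linearly independent observation vectors, the expected predictions of linear TD(0) approach the ideal predictions as the number of sequences grows. This article removes the limit. Suppose TD(0) is trained to convergence on $n$ sequences or, equivalently, makes one update per sequence with a matrix learning rate. Then its expected prediction for a state, given that the state has been seen, is *exactly* the ideal prediction, for every $n$ and every such chain. No other unbiased procedure does better under any convex loss. In particular, TD(0) is at least as accurate as the Widrow-Hoff procedure at every sample size. We also give finite-sample bounds on its mean squared error with the exact leading constant, and an exact formula for its bias when costs accumulate along a sequence.

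## 1. Introduction

How good are the predictions that a temporal-difference (TD) method learns from a limited amount of experience? Suppose a courier wants to know, for each depot, the chance that a parcel now there will arrive undamaged. A supervised-learning method averages the fates of the parcels that passed through that depot. A TD method looks at where those parcels went next and averages its own predictions for those places. It thus draws on more parcels. But if routes can loop, each prediction is built partly from itself, and one would expect a systematic error in small samples.

Sutton (1988) proved two results about this situation. His convergence theorem (Theorem 2) says that the expected predictions of linear TD(0) become correct in the limit of infinitely many sequences. His Theorem 3 says that repeated presentation of a finite training set leads TD(0) to the maximum-likelihood predictions. He left open whether TD methods predict better than supervised methods from finite experience.

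Later work strengthened the mode of convergence and supplied error bounds. The general comparison with supervised learning, however, has remained asymptotic (Cheikhi & Russo, 2023). Exact unbiasedness and optimality have been known for chains without cycles, and for cases in which TD reduces to a plain average of outcomes (Grünewälder & Obermayer, 2011).

We show that both properties hold for *every* problem covered by Sutton's convergence theorem, at *every* sample size. Equality at finite $n$ has one necessary price. With a small scalar learning rate and a single presentation of each sequence, the initial weights are never entirely forgotten. Our results therefore concern TD(0) with either repeated presentations or a matrix learning rate.

Section 2 defines these procedures, and Section 3 illustrates the main idea on a small random walk. Section 4 proves unbiasedness, optimality, and the error bounds. Section 5 treats cumulative costs and shows where unbiasedness ends. Section 6 discusses earlier work.

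## 2. TD and supervised-learning predictions from $n$ sequences

### 2.1 Prediction problems

Let $N$ be a finite set of nonterminal states, and let $\dagger$ denote termination. From state $i$ the process makes a *move* $(i,c,j)$, drawn from a distribution $\pi_i$. Here $j\in N\cup\{\dagger\}$ is the next state and $c$ is a real cost with $E|c|<\infty$. The chain is absorbing: from every state it terminates with probability one. The *ideal prediction* $V(i)$ is the expected total cost starting from $i$, with $V(\dagger)=0$.

In an *outcome problem*, all costs are zero except on the last move, whose cost is the outcome $z$. These are precisely the problems of Sutton's convergence theorem. In one direction, merge his terminal states. In the other, give each nonterminal state a terminal state of its own.

A training set consists of $n$ independent sequences. Their starting states may be fixed arbitrarily or drawn independently from a distribution $\mu$. In proofs we may take them to be fixed, because a random start is a cost-free move out of an artificial initial state, and adding that state affects none of the averages defined below. With random starts, $\rho_i$ denotes the probability that one sequence visits $i$. States that cannot be visited are discarded.

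Let $R$ be the set of nonterminal states seen in the training set, and let $G_s$ be the total cost of sequence $s$. The *tally* $\mathcal T$ is the multiset of all moves in the training set. It does not record their order or which sequence they belong to. We write $E\{Y;\mathcal E\}$ for the expectation of $Y$ times the indicator of the event $\mathcal E$.

### 2.2 The learning procedures

Each state has an observation vector $\mathbf x_i$, and these vectors are linearly independent. Set $\mathbf x_\dagger=0$. The TD(0) increment for sequence $s$ is

$$\Delta_s(w)=\sum_{(i,c,j)\text{ in }s}(c+w^T\mathbf x_j-w^T\mathbf x_i)\,\mathbf x_i .$$

Write $\sum_{s\le n}\Delta_s(w)=b_n-A_nw$. Then

$$A_n=X\hat D(I-\hat Q)X^T,\qquad b_n=X\hat D\hat h.$$

Here $X$ has columns $\mathbf x_i$ for $i\in R$, the diagonal matrix $\hat D$ counts visits, $\hat Q$ holds the observed transition frequencies, and $\hat h$ holds the average one-step costs. Every seen state leads to termination in the data, so $I-\hat Q$ is invertible. Hence $A_nw=b_n$ exactly when the predictions $w^T\mathbf x_i$ on $R$ equal the unique solution of

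$$\hat V(i)=\text{average of }c+\hat V(j)\text{ over the observed moves }(i,c,j),\qquad \hat V(\dagger)=0. \tag{1}$$

Sutton's Theorem 3, with its extension to costs in his Section 5.1, states that repeating $w\leftarrow w+\alpha(b_n-A_nw)$ drives the predictions on $R$ to $\hat V$ for all sufficiently small $\alpha>0$. All increments lie in the column space of $X$, so from initial weights $w_0$ the limit is

$$w_n=w_0+X(X^TX)^{-1}(\hat V-X^Tw_0). \tag{2}$$

The same weights can be reached with one update after each sequence:

$$w_n=w_{n-1}+A_n^{+}\Delta_n(w_{n-1}), \tag{3}$$

where $A_n^+$ is the pseudoinverse. Indeed, if $A_{n-1}w_{n-1}=b_{n-1}$, then $\Delta_n(w_{n-1})=b_n-A_nw_{n-1}$. The column space of $X$ contains this vector and is the range of both $A_n$ and $A_n^+$. Thus $A_nw_n=b_n$, and $w_n-w_0$ lies in that space. By induction we have the following form of the least-squares TD method of Bradtke and Barto (1996).

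**Theorem 1** *Linear TD(0) under repeated presentations, and linear TD(0) with the per-sequence update (3), produce the same weights (2).*

We compare these predictions with two supervised ones. The Widrow-Hoff procedure under repeated presentations minimizes squared error on the training set. Its prediction $W(i)$ is therefore the remaining cost averaged over all visits to $i$. The *first-visit* prediction $F(i)$ uses only the first visit in each sequence. Given which sequences visit $i$, the strong Markov property makes $F(i)$ an average of independent variables with mean $V(i)$.

## 3. A random-walk example

Consider a walk on two states, $\mathsf A$ and $\mathsf B$. From $\mathsf A$ it moves to $\mathsf B$ or ends with outcome 0. From $\mathsf B$ it moves to $\mathsf A$ or ends with outcome 1. One sequence is started in each state. Suppose each of the four possible moves is observed once. Then (1) gives $\hat V(\mathsf A)=1/3$.

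Exactly three training sets have this tally.

| First sequence | Second sequence | $W(\mathsf A)$ |
|---|---|---|
| $\mathsf{A\,B\,A}\;0$ | $\mathsf B\;1$ | $0$ |
| $\mathsf A\;0$ | $\mathsf{B\,A\,B}\;1$ | $1/2$ |
| $\mathsf{A\,B}\;1$ | $\mathsf{B\,A}\;0$ | $1/2$ |

Whatever the transition probabilities, these three are equally likely, since they consist of the same moves. The differences among them say nothing about the chain, yet the Widrow-Hoff prediction responds to those differences. Its average over the three is $1/3$, which is the TD prediction.

This agreement is not automatic. Equation (1) describes a walk that samples the observed moves with replacement and may go around the loop any number of times. A rearranged training set must use every move exactly once. We show next that the two averages nevertheless always agree.

## 4. Finite-sample theory of linear TD(0)

### 4.1 The expected predictions

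**Theorem 2** *For any absorbing Markov chain, any starting states or starting distribution, any outcome distributions with finite means, any linearly independent observation vectors, any initial weights, and every $n\ge1$,*

$$E\{\mathbf x_i^Tw_n\mid i\in R\}=V(i)\qquad\text{for all } i\in N. \tag{4}$$

*Moreover, $\mathbf x_i^Tw_n=E\{W(i)\mid\mathcal T\}$ whenever $i\in R$.*

*If costs are arbitrary and sequence $s$ has the fixed starting state $i$, then $\mathbf x_i^Tw_n=E\{G_s\mid\mathcal T\}$, and so $E\{\mathbf x_i^Tw_n\}=V(i)$.*

PROOF: Number the $M$ moves of the training set in uniformly random order, obtaining a *list*. Adjoin $n$ start markers, each with cost zero and with the corresponding starting state as its destination. Call the moves and markers *items*.

For a nonterminal state $j$, let $\mathrm{In}(j)$ be the items with destination $j$, and let $\mathrm{Out}(j)$ be the moves out of $j$. These sets have the same size. A *linking* chooses a bijection $\mathrm{In}(j)\to\mathrm{Out}(j)$ for each $j$. It arranges the items into disjoint paths and cycles. The acyclic linkings are exactly the ways of assembling the list into a training set.

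Put $\pi=\sum_i\pi_i$. The probability of a training set is a product over its moves, and each numbering has probability $1/M!$. Thus each pair consisting of a list and one of its acyclic linkings has probability element

$$\frac1{M!}\,\pi(da_1)\cdots\pi(da_M), \tag{5}$$

where $a_1,\dots,a_M$ are the moves. This does not depend on the linking. So, *given the list, the true linking is uniform among the acyclic ones.*

Now fix the list and choose a linking uniformly from *all* linkings, cyclic or not. Let $S$ be the matrix indexed by items with $[S]_{ab}=1$ if $a$ is linked to $b$, and zero otherwise. Let $J=E\{S\}$. Then $[J]_{ab}=1/|\mathrm{Out}(j)|$ if $a\in\mathrm{In}(j)$ and $b\in\mathrm{Out}(j)$, and all other entries are zero.

**Lemma** *The matrix $I-J$ is invertible. If one of the vectors $u,v$ vanishes on every item that can lie on a cycle, then*

$$E\{v^T(I-S)^{-1}u\mid\text{acyclic}\}=v^T(I-J)^{-1}u. \tag{6}$$

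*The same holds if one state $i$ is left unlinked, so that the rows $\mathrm{In}(i)$ of $S$ and $J$ are zero.*

To prove the lemma, group the rows of $S$ by destination. Different groups are independent, and the rows within a group are exchangeable. Theorem A.1 of the Appendix therefore gives

$$E\{\det(B-S)\}=\det(B-J)\qquad\text{for every fixed matrix }B. \tag{7}$$

If the linking is acyclic, then $S$ is nilpotent and $\det(I-S)=1$. If it has a cycle, the indicator vector of that cycle is both a left and a right null vector of $I-S$. Taking $B=I$ gives

$$\det(I-J)=\Pr\{\text{acyclic}\}.$$

This is positive because the list came from a training set.

Next take $B=I+uv^T$. The indicator of a cycle is still a left null vector of $B-S$ if $u$ vanishes on the cycle, and still a right null vector if $v$ does. Cyclic linkings again contribute nothing. By the formula for the determinant of a rank-one update, (7) becomes

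$$\Pr\{\text{acyclic}\}\,\bigl(1+E\{v^T(I-S)^{-1}u\mid\text{acyclic}\}\bigr)=\det(I-J)\,\bigl(1+v^T(I-J)^{-1}u\bigr).$$

Dividing proves the lemma.

Now let $u$ be the vector of item costs. For an acyclic linking, $[(I-S)^{-1}u]_a$ is the total cost from item $a$ to the end of its sequence. Define $y_a=u_a+\hat V(\text{destination of }a)$. By (1) we have $y=u+Jy$, so $(I-J)^{-1}u=y$.

A start marker lies on no cycle. Taking $v$ to be the indicator of marker $s$ in (6) shows that the mean of $G_s$, given the list, is $\hat V$ at the starting state. Since $\hat V$ depends only on the tally, the last assertion of the theorem follows.

In an outcome problem, $u$ is supported on terminating moves, and these lie on no cycle. We may therefore take $v$ to be the uniform distribution on $\mathrm{Out}(i)$, which gives $E\{W(i)\mid\mathcal T\}=\hat V(i)$.

It remains to find the mean of $W(i)$. Let $r$ be the probability of returning to $i$ from $i$. A run from $i$ makes exactly $d$ visits to $i$ and has its outcome in a set $\Gamma$ with probability

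$$r^{d-1}\Pr\{\text{no return},\ z\in\Gamma\}.$$

The number of visits and the outcome are thus independent. Given the number of visits to $i$ in each sequence, not all zero, $W(i)$ is a fixed convex combination of outcomes, each with mean $V(i)$. Hence $E\{W(i)\mid i\in R\}=V(i)$. The tally determines whether $i\in R$, so (4) follows. ∎

Sutton's limiting conclusion follows for these weights, with an explicit rate. Given the state sequences, each $\hat V(j)$ is a fixed convex combination of outcomes. There are finitely many possible matrices $X$, so by (2) the conditional mean of $|\mathbf x_i^Tw_n|$ is bounded uniformly in $n$. By (4), only the event $i\notin R$ contributes to the bias. With random starts, therefore,

$$\bigl|E\{\mathbf x_i^Tw_n\}-V(i)\bigr|\le C(1-\rho_i)^n$$

for a constant $C$ independent of $n$. The geometric rate depends neither on the observation vectors nor on the lengths of the sequences.

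With a scalar rate and single presentations, by contrast, each sequence multiplies the mean error vector by a fixed matrix of the form $I-\alpha B$. For small $\alpha$ this matrix is invertible, so a nonzero initial error never vanishes.

### 4.2 Optimality

Fix a state $i$. Let $U$ be any prediction computed from the training set when $i\in R$. Call $U$ *unbiased* if it is integrable and $E\{U-V(i);\,i\in R\}=0$ for every outcome problem on the given states. With random starts, this includes every starting distribution. Both $W(i)$ and $F(i)$ are unbiased.

**Theorem 3** *In any outcome problem and for every $n$, each unbiased prediction $U$ satisfies $E\{U\mid\mathcal T\}=\hat V(i)$ on the event $i\in R$. Consequently, for every convex loss $\phi\ge0$,*

$$E\{\phi(\hat V(i)-V(i));\,i\in R\}\le E\{\phi(U-V(i));\,i\in R\}. \tag{8}$$

*The same holds for arbitrary costs if $i$ is the fixed start of some sequence and $U$ is unbiased for all problems with costs.*

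PROOF: We perturb the chain in a way that reweights training sets by a function of their tallies. Let $\psi\ge0$ be a bounded measurable function of a move. Let $h(j)$ be the expectation of $\exp(-\sum\psi)$, with the sum taken over the moves of a run from $j$, and set $h(\dagger)=1$. Then $0<h\le1$.

Define a new chain by giving the move $(j,c,l)$ the density

$$e^{-\psi(j,c,l)}\,h(l)/h(j)$$

relative to $\pi_j$. Conditioning on the first move shows that this density integrates to one. Along a sequence the densities telescope to $\exp(-\sum\psi)/h(\text{start})$. This also integrates to one, so the new chain is absorbing. Its costs have finite means, and it is an outcome problem if the original was.

Both $U$ and $\hat V(i)$ are unbiased for the new chain. Let $H(\mathcal T)$ be the conditional mean of $U-\hat V(i)$ under the original chain when $i\in R$, and zero otherwise. It follows that

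$$E\Bigl\{H(\mathcal T)\exp\Bigl(-\sum_{a\in\mathcal T}\psi(a)\Bigr)\Bigr\}=0\qquad\text{for every }\psi .$$

The law of a point process is determined by its Laplace functional, that is, by the expectations of these exponentials (Last & Penrose, 2017, Proposition 2.10). Bounded $\psi$ suffice, by monotone approximation. The two measures on tallies with densities $H^+$ and $H^-$ have equal mass, by taking $\psi=0$, and equal Laplace functionals. They therefore coincide, so $H=0$ almost surely. Jensen's inequality gives (8). ∎

For squared error and the Widrow-Hoff prediction we obtain an identity. With all expectations conditional on $i\in R$,

$$E\{(W(i)-V(i))^2\}=E\{(\hat V(i)-V(i))^2\}+E\{(W(i)-\hat V(i))^2\}.$$

Thus, when outcomes have finite variance, TD(0) is *strictly* better unless the two predictions agree with probability one. Jensen's inequality applies equally to convex functions of the whole error vector on $R$, such as the root mean squared error. Under repeated presentations, the advantage of $\lambda=0$ over $\lambda=1$ in Sutton's Figure 3 is therefore an instance of a general law.

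Theorem 3 also transfers tail bounds from simple averages to TD(0). Suppose outcomes lie in $[0,1]$ and starts are random. Put $\beta=4n\rho_i/5$. Averaging Hoeffding's inequality over the binomial number of sequences that visit $i$ gives, for $0\le t\le1$,

$$\Pr\{|F(i)-V(i)|>t,\ i\in R\}\le2e^{-n\rho_i(1-e^{-2t^2})}\le2e^{-\beta t^2}.$$

Apply (8) with $U=F(i)$ and $\phi(x)=\max(|x|-a,0)$, where $a=\epsilon/2$. The right side is at most $\int_a^\infty2e^{-\beta t^2}dt\le e^{-\beta a^2}/(\beta a)$. Markov's inequality then yields

$$\Pr\{|\hat V(i)-V(i)|\ge\epsilon,\ i\in R\}\le e^{-n\rho_i\epsilon^2/5}\qquad\text{whenever }n\rho_i\epsilon^2\ge5 .$$

Neither the number of states nor the time to absorption appears in this bound.

### 4.3 Learning rate

We now measure how much TD(0) gains. Assume that costs have finite variances, and define:

- $f_{ij}$, the probability that a run from $i$ visits $j$, with $f_{ii}=1$;
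- $g_{ij}=f_{ij}g_{jj}$, the expected number of such visits;
- $\sigma_j^2$, the variance of $c+V(l)$ for a move $(j,c,l)$ out of $j$;
- $\nu_j$, the expected number of training sequences that visit $j$.

The sums in the bounds below range over the states with $f_{ij}>0$.

**Theorem 4** *For arbitrary costs, if $k\ge1$ of the sequences have the fixed starting state $i$, then*

$$\sum_j g_{ij}\sigma_j^2\,\frac{f_{ij}}{\nu_j}\ \le\ E\{(\hat V(i)-V(i))^2\}\ \le\ \sum_j g_{ij}\sigma_j^2\,\min\Bigl\{\frac1k,\ \frac{f_{ij}+4/k}{\nu_j}\Bigr\}. \tag{9}$$

The plain average of the $k$ total costs has error $\sum_jg_{ij}\sigma_j^2/k$. Thus (9) shows, state by state, how much of that error is removed by other sequences passing through. When $k$ and the $\nu_j$ grow in proportion to $n$, the two sides of (9) differ by $O(n^{-2})$.

PROOF: Let sequences $1,\dots,k$ start in $i$. Let $\chi_{sj}$ indicate that sequence $s$ visits $j$, and put $p_{sj}=E\{\chi_{sj}\}$. Let $\xi_{sj}$ be the sum of $c+V(l)-V(j)$ over the moves $(j,c,l)$ out of $j$ in that sequence. These terms are martingale differences, so

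$$E\{\xi_{sj}\}=0,\qquad E\{\xi_{sj}^2\}=p_{sj}g_{jj}\sigma_j^2,\qquad E\{\xi_{sj}\xi_{sl}\}=0\quad(j\ne l). \tag{10}$$

They also telescope: $\sum_j\xi_{1j}=G_1-V(i)$.

For the lower bound, put $Z=\sum_j(f_{ij}/\nu_j)\sum_s\xi_{sj}$. This is a function of the tally, so Theorem 2 gives

$$E\{(\hat V(i)-V(i))Z\}=E\{(G_1-V(i))Z\}.$$

By (10), both this quantity and $E\{Z^2\}$ equal the left side of (9). The Cauchy-Schwarz inequality gives the bound.

For the upper bound, Theorem 3 shows that it is enough to exhibit one unbiased prediction with small error. This prediction may contain the true values $V(j)$ as numerical constants, provided it remains unbiased for every other chain.

Put $K_j=\sum_s\chi_{sj}$ and $L_j=\sum_{s\le k}\chi_{sj}$. Designate in advance some of the states with $f_{ij}>0$ as *pooled*. If $j$ is pooled, let $a_{sj}$ be the value of $L_j/K_j$ with $\chi_{sj}$ set to 1. Otherwise let $a_{sj}$ be 1 for $s\le k$ and 0 for $s>k$. In both cases $a_{sj}$ does not depend on sequence $s$, and $\sum_sa_{sj}\chi_{sj}=L_j$. Define

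$$U=V(i)+\frac1k\sum_sY_s,\qquad Y_s=\sum_{j\in N}a_{sj}\xi_{sj}.$$

Consider any other chain, marked by primes, and keep the constants $V(j)$ unchanged. Fix $j$ and condition on $\chi_{1j},\dots,\chi_{nj}$. If $\chi_{sj}=0$, then $\xi_{sj}=0$. By the strong Markov property, all the remaining $\xi_{sj}$ have a common mean $m'_j$. Therefore

$$E'\{U\}=V(i)+\sum_{j\in N}\frac{E'\{L_j\}}{k}\,m'_j=V(i)+E'\Bigl\{\sum_{j\in N}\xi_{1j}\Bigr\}=E'\{G_1\}=V'(i).$$

So $U$ is unbiased.

Return to the true chain, and let $E_r$ denote averaging over sequence $r$ alone. We have $E_sY_s=0$. Given the sequences other than $s$, both $Y_s$ and $Y_s-E_rY_s$ for $r\ne s$ are fixed linear combinations of the $\xi_{sj}$. Theorem A.2 and (10) now give

$$E\{(U-V(i))^2\}\le\frac1{k^2}\sum_jg_{jj}\sigma_j^2\sum_sp_{sj}\,E\Bigl\{a_{sj}^2+\sum_{r\ne s}(a_{sj}-E_ra_{sj})^2\Bigr\}.$$

For an unpooled state, the sum over $s$ equals $kf_{ij}$. For a pooled state, Theorem A.3 bounds it by $kf_{ij}(kf_{ij}+4)/\nu_j$. Pooling exactly those states for which the second number is smaller proves (9). ∎

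Some gap between the two sides is unavoidable. Let $i$ and a second starting state both lead uniformly to one of $m$ states, each of which ends with a fair coin toss. The lower bound is $1/(4n)$, and it is attained when $m=1$. As $m\to\infty$ the sequences stop meeting, and the error tends to the upper bound $1/(4k)$.

A similar upper bound holds at every state of an outcome problem with random starts. For any $1\le m<n$,

$$E\{(\hat V(i)-V(i))^2;\,i\in R\}\le\sum_jg_{ij}\sigma_j^2\left(\frac{f_{ij}+8/(m\rho_i)}{(n-m)\rho_j}+(1-\rho_i)^m\right). \tag{11}$$

To see this, let $k$ count the sequences among the first $m$ that visit $i$. If $k\ge1$, keep their portions from the first visit onward, together with the last $n-m$ sequences. Form $U$ from these, pooling all states with $f_{ij}>0$. Given $k$, the proof above applies with $\nu_j\ge(n-m)\rho_j$. If $k=0$, use $F(i)$, whose conditional mean squared error is at most $\sum_jg_{ij}\sigma_j^2$.

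The combined prediction is unbiased, and $E\{1/k;\,k\ge1\}\le2E\{1/(k+1)\}\le2/(m\rho_i)$. Theorem 3 gives (11). With $m$ near $\sqrt n$, the bound is the asymptotic variance $n^{-1}\sum_jg_{ij}\sigma_j^2f_{ij}/\rho_j$ plus $O(n^{-3/2})$.

## 5. Generalizations and their limits

### 5.1 Cumulative costs at every state

Theorem 2 leaves one case open: cumulative costs, at a state where no sequence is certain to start. A bias is possible there, and it can be found exactly.

An *excursion* is a run from $i$, stopped at its first return to $i$ or at termination. For a set $\Gamma$ of states not containing $i$, let $r(\Gamma)$ be the probability that an excursion returns to $i$ without entering $\Gamma$. Let $c(\Gamma)$ be the expectation of its cost times the indicator of that event. Put $\ell(\Gamma)=c(\Gamma)/(1-r(\Gamma))$.

**Theorem 5** *For arbitrary costs, every state $i$, and every $n$,*

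$$E\{\hat V(i)-V(i);\ i\in R\}=E\{\ell(\emptyset)-\ell(R);\ i\notin R\}. \tag{12}$$

*The absolute value of this quantity is at most $\Pr\{i\notin R\}$ times the expected sum of absolute costs from $i$.*

PROOF: Both sides are linear in the costs, so we may treat positive and negative parts separately and assume costs are nonnegative. Then $0\le\ell(R)\le\ell(\emptyset)\le V(i)$, and the bound follows from (12).

Fix a list that can be assembled into a training set and has $d\ge1$ moves out of $i$. An *open linking* is an acyclic linking of all states except $i$. It arranges the items into $n$ initial segments and $d$ excursions. Let $C$ be the total cost of the excursions, and let $K$ be the number of them that terminate. Since $|\mathrm{In}(i)|=d$, exactly $K$ initial segments end at $i$.

To complete an open linking without creating a cycle, we must place the $d-K$ returning excursions in order after these $K$ segments, and then assign the $K$ terminating excursions. For $K\ge1$ the number of ways is

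$$\frac{(d-1)!}{(K-1)!}\,K!=K(d-1)!.$$

For $K=0$ there are none. Every completion has $F(i)=C/K$.

Apply the lemma with $i$ unlinked. Let $v$ be the indicator of $\mathrm{Out}(i)$, whose items now lie on no cycle. Let $u$ be the cost vector with $\hat V(i)$ added on $\mathrm{In}(i)$. The vector $y$ from the proof of Theorem 2 again satisfies $y=u+Jy$. So the average of $C+(d-K)\hat V(i)$ over open linkings is $d\hat V(i)$. In other words, $C$ and $K\hat V(i)$ have the same sum over open linkings. Hence

$$\sum_{\text{acyclic linkings}}\bigl(\hat V(i)-F(i)\bigr)=\frac{d!}{d}\sum_{\text{open linkings with }K=0}C. \tag{13}$$

Integrate (13) over all such lists against (5). The left side becomes $E\{\hat V(i)-F(i);\,i\in R\}$, which equals the left side of (12).

On the right, the factor $d!$ counts the orderings of the excursions. An open linking with $K=0$, together with such an ordering, describes $n$ sequences that avoid $i$ and $d$ excursions that all return. The element (5) is also the probability of that configuration when the sequences and excursions are drawn independently and their moves are numbered at random.

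The list of such a configuration can be assembled into a training set exactly when some excursion meets the set $R$ visited by the sequences. If one does, the closed walk formed by the excursions can be spliced into a sequence. If none does, $i$ cannot be reached from a start. The right side of (13) therefore integrates to

$$\sum_{d\ge1}\frac1d\,E\bigl\{d\,c(\emptyset)r(\emptyset)^{d-1}-d\,c(R)r(R)^{d-1};\ i\notin R\bigr\}.$$

Summing the geometric series gives (12). ∎

With random starts, the bias is thus $O((1-\rho_i)^n)$ for all costs. The term of order $1/n$ that usually accompanies maximum-likelihood estimation is absent.

### 5.2 Intermediate $\lambda$ and discounting

Unbiasedness does not extend to TD($\lambda$) with $0<\lambda<1$. Setting its summed increments to zero on the three training sets of Section 3 gives the following predictions for $\mathsf A$:

$$\frac{1-\lambda}{3+\lambda^2},\qquad\frac{1+\lambda}{3+\lambda^2},\qquad\frac1{3-\lambda}.$$

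Their average is

$$\frac13+\frac{\lambda(1-\lambda)^2}{3(3+\lambda^2)(3-\lambda)}.$$

By Theorem 3, an unbiased procedure must average $1/3$ on this tally. So $\lambda=0$ and $\lambda=1$ are the only unbiased members of the family.

Nor does unbiasedness survive an explicit discount factor $0<\gamma<1$. Take one state with a self-loop and outcome 1, and observe a single sequence of $m$ moves. The discounted form of (1) gives $1/(1+(1-\gamma)(m-1))$. This equals the unbiased return $\gamma^{m-1}$ when $m=1$ and exceeds it otherwise.

## 6. Related research

### 6.1 Convergence and error bounds

Dayan (1992) extended Sutton's convergence theorem to all $\lambda$, and Dayan and Sejnowski (1994) obtained convergence with probability one. Tsitsiklis and Van Roy (1997) allowed fewer features than states, and Wang and Zhang (2026) allowed arbitrary features. Finite-sample bounds for discounted problems include those of Bhandari, Russo, and Singal (2018), Khamaru et al. (2021), Samsonov et al. (2024), Kobeissi and Berthier (2026), and Lee and Orabona (2026).

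Many of these results cover cheaper procedures or more general representations than ours. Their conclusions are limits and error bounds. They do not give exact unbiasedness, or an ordering of procedures valid at every sample size.

### 6.2 Bias and the comparison with supervised learning

Singh and Sutton (1996) analyzed the first-visit and every-visit averages and related the former to maximum likelihood. Mannor et al. (2007) approximated the bias and variance of maximum-likelihood values in discounted problems.

The closest work is that of Grünewälder and Obermayer (2011). They showed that transition counts form a complete sufficient statistic, and they described the best unbiased prediction as a first-visit average over all training sets with the observed counts. The plan of Theorem 3 is theirs. They identified that average with least-squares TD for acyclic chains, and for undiscounted cases in which the first-visit average already uses all relevant data. They also gave cyclic examples in which TD is biased.

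Theorem 2 evaluates the average on every absorbing chain, at all states for outcome problems and at all starting states for general costs. Theorem 5 gives the exact bias in the remaining undiscounted cases.

Cheikhi and Russo (2023) found the limiting ratio of TD error to first-visit error and explained it by the pooling of trajectories. The leading term in (9) and (11) corresponds to their asymptotic variance. What is new here is the bounds at finite $n$.

### 6.3 Sources of the techniques

The equal likelihood of paths with equal transition counts is classical (Whittle, 1955; Diaconis & Freedman, 1980). The identity $\Pr\{\text{acyclic}\}=\det(I-J)$ is a form of the BEST theorem on Euler tours (van Aardenne-Ehrenfest & de Bruijn, 1951) and of Whittle's formula. Theorem 3 follows the method of Blackwell (1947) and Lehmann and Scheffé (1950), using Doob's $h$-transform to perturb the chain.

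The comparison prediction in Theorem 4 combines locally tuned unbiased estimation (Barankin, 1949) with martingale control variates (Henderson & Glynn, 2002). Theorem A.2 is a discrete form of a standard bound for Skorokhod integrals (see Decreusefond & Halconruy, 2019).

## 7. Conclusion

On every problem covered by Sutton's convergence theorem, fully trained TD(0) is correct in expectation at a state as soon as that state has been seen. Its prediction is the Widrow-Hoff prediction averaged over all ways of reassembling the same moves into sequences. This averaging preserves the mean and removes variation that carries no information about the chain. The result is the best unbiased prediction at every sample size.

The argument needs linearly independent observation vectors, undiscounted totals, and either stored sequences or a matrix learning rate. It does not compare TD and supervised methods that use a scalar rate and see each sequence only once.

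## Appendix: Accessory Theorems

**Theorem A.1** *Let $S$ be a bounded random square matrix whose rows are divided into independent groups, the rows within each group being exchangeable. Then $E\{\det(B-S)\}=\det(B-E\{S\})$ for every fixed $B$.*

PROOF: Expand both determinants by linearity in each row. Each term takes some set of rows from $-S$, or from $-E\{S\}$, and the rest from $B$.

Suppose the set contains two rows of one group. Exchanging them preserves the distribution of $S$ and reverses the sign of the term, so the term has mean zero. The matching term for $E\{S\}$ has two equal rows and is also zero.

Otherwise the chosen rows are independent, and taking the expectation replaces each by its mean. ∎

**Theorem A.2** *Let $Y_1,\dots,Y_n$ be square-integrable functions of $n$ independent variables, and let $E_r$ average over the $r$th variable. If $E_sY_s=0$ for every $s$, then*

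$$E\Bigl\{\Bigl(\sum_sY_s\Bigr)^2\Bigr\}\le\sum_sE\Bigl\{Y_s^2+\sum_{r\ne s}(Y_s-E_rY_s)^2\Bigr\}.$$

PROOF: Let $r\ne s$. The variable $Y_r$ is orthogonal to every function that does not depend on variable $r$, and hence to $E_rY_s$. Likewise $Y_s$ is orthogonal to $E_sY_r$. So is $E_rY_s$, because $E_sE_rY_s=0$. Therefore

$$E\{Y_sY_r\}=E\{(Y_s-E_rY_s)(Y_r-E_sY_r)\}.$$

Apply $xy\le(x^2+y^2)/2$ and sum over ordered pairs. ∎

**Theorem A.3** *Let $\chi_1,\dots,\chi_n$ be independent indicators with means $p_s$. Put $K=\sum_s\chi_s$ and $L=\sum_{s\le k}\chi_s$, with means $\nu>0$ and $\theta$ respectively. Let $a_s$ be the value of $L/K$ with $\chi_s$ set to 1. Then*

$$\sum_sp_s\,E\Bigl\{a_s^2+\sum_{r\ne s}(a_s-E_ra_s)^2\Bigr\}\le\frac{\theta(\theta+4)}{\nu}.$$

PROOF: Read $0/0$ as 0. Since $a_s$ does not depend on $\chi_s$,

$$\sum_sp_sE\{a_s^2\}=E\Bigl\{\sum_s\chi_sa_s^2\Bigr\}=E\{L^2/K\}.$$

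Let $D_{rs}$ be the change in $a_s$ when $\chi_r$ goes from 0 to 1. It depends on neither $\chi_r$ nor $\chi_s$, so

$$p_sE\{(a_s-E_ra_s)^2\}=p_sp_r(1-p_r)E\{D_{rs}^2\}\le E\{\chi_s\chi_rD_{rs}^2\}.$$

When $\chi_s=\chi_r=1$, the change $D_{rs}$ equals $(K-L)/(K(K-1))$ for $r\le k$ and $-L/(K(K-1))$ for $r>k$. Hence

$$\sum_s\sum_{r\ne s}\chi_s\chi_rD_{rs}^2=\frac{L(K-L)}{K(K-1)}\le\frac LK .$$

The quantity to be bounded is thus at most $E\{(L^2+L)/K\}$.

Put $\Phi=L^2+3L$. For $1\le L\le K$ we have $(L^2+L)(K+1)/K\le(L+1)^2\le\Phi$. So $(L^2+L)/K\le\Phi/(K+1)$ in all cases. Setting any one indicator to 1 cannot decrease $\Phi$ and raises $K$ by at most one. Therefore

$$E\{\Phi\}=\sum_rp_r\,E\{\Phi/K\mid\chi_r=1\}\ge\nu\,E\{\Phi/(K+1)\}.$$

Finally, $E\{\Phi\}\le\theta^2+4\theta$, because the variance of $L$ is at most $\theta$. ∎
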